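# Breakdown of functional relative error regression under left truncation and right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators based on the relative squared error are recommended because a large outlying response has little effect on them. We ask how many large responses it takes to spoil such an estimator at nearly every curve, when the covariate is functional and the response is left truncated and right censored. In finite dimension it takes a positive fraction of the sample. For any Gaussian covariate we prove that the critical fraction is $\exp\{-D+O(1+\sqrt D)\}$, where $D$ is an explicit series in the covariance eigenvalues that tends to infinity for Brownian motion. For polynomially decreasing eigenvalues we find the exact breakdown exponents of three types of outliers. Censored outliers, although they receive no weight, strictly increase the exponent. A partition version of the estimator resists every vanishing fraction of these outliers.

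## 1 Introduction

In many studies each individual comes with a whole curve, which is used to predict a lifetime. Ramsay and Silverman (2005) and Ferraty and Vieu (2006) are the standard accounts of the parametric and nonparametric methods for such data. The lifetime is often incompletely recorded. It may be right censored, and individuals who fail before their entry time are never seen.

Let $\boldsymbol\chi$ be the curve and $Y>0$ the lifetime. Park and Stefanski (1998) showed that the mean squared relative error of prediction is smallest for
$$r(x)=\frac{r_1(x)}{r_2(x)},\qquad r_\ell(x)=\mathbb E[Y^{-\ell}\mid\boldsymbol\chi=x].$$
Kernel estimators of $r$ were studied by Jones et al. (2008) for a real covariate, by Demongeot et al. (2016) for a functional one, and by Altendji et al. (2018) under truncation. Boucetta, Guessoum and Ould-Saïd (2023) treat left truncation and right censoring (LTRC) together. To illustrate robustness, they add one large uncensored response and plot its influence at a curve against the distance from that curve to the outlier's.

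That plot raises a question which one outlier cannot settle. An outlier acts on all the curves near its own, and some curves are near many more curves than others are. How many large responses are needed to control the estimate at nearly every curve?

We know of no earlier answer. The finite sample breakdown point is due to Donoho and Huber (1983), and Giloni and Simonoff (2001) study it for local smoothers at one point. Work on robust functional smoothers, such as Azzedine et al. (2008), concerns convergence without contamination. Points that are neighbours of unusually many others are called hubs (Radovanović et al., 2010), and Zhang et al. (2024) use them to attack retrieval systems. The closest mathematical results are those of Preiss (1981) and Preiss, Riss and Tišer (2021), who construct Gaussian measures for which averages over small balls misrepresent a set of positive measure.

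The aim of this paper is to determine the critical number of outliers, with matching upper and lower bounds. Section 2 describes the model, and Section 3 the estimator and the outliers. Sections 4 and 5 contain the assumptions and the main results. Section 6 gives numerical values and a resistant estimator. All proofs are in Section 7.

## 2 LTRC model

The curve $\boldsymbol\chi$ has law $\mu$ on a separable Hilbert space $\mathcal F$. The pair $(\boldsymbol\chi,Y)$, the censoring time $S$ and the entry time $T$ are independent. The distribution functions $F,G,L$ of $Y,S,T$ are continuous, and we write $\bar F=1-F$ and $\bar G=1-G$.

Put $Z=\min(Y,S)$, $\delta=\mathbf 1\{Y\le S\}$ and $\alpha=\mathbb P(T\le Z)$. We observe $n$ independent quadruples $(\boldsymbol\chi_i,T_i,Z_i,\delta_i)$ from the conditional law given $T\le Z$. Probability and expectation under this law are denoted by $\mathbf P$ and $\mathbf E$. With $w=L\bar G/\alpha$,
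$$\mathbf E[\delta f(\boldsymbol\chi,Z)]=\mathbb E[w(Y)f(\boldsymbol\chi,Y)],\qquad \mathbf P(T\le t\le Z)=w(t)\bar F(t).\tag{1}$$

Throughout, $X\sim\mu$ is a new curve independent of the data. We write $B(x,h)$ for the closed ball and put $\phi_x(h)=\mu(B(x,h))$. The letters $c,C$ denote positive constants that may change.

## 3 Construction of the estimator and of the outliers

Let $R(t)=\#\{j:T_j\le t\le Z_j\}$, and let $\nu(t)$ be the number of uncensored responses equal to $t$. The product-limit weights of Tsai, Jewell and Wang (1987) are
$$W_i=\frac{\delta_i\,\Pi(Z_i)}{R(Z_i)},\qquad \Pi(t)=\prod_{t'<t}\Big(1-\frac{\nu(t')}{R(t')}\Big).$$
For a kernel $K$ and a bandwidth $h=h_n$, the estimator is
$$\hat r_n(x)=\frac{\sum_iW_iK(\|x-\boldsymbol\chi_i\|/h)Z_i^{-1}}{\sum_iW_iK(\|x-\boldsymbol\chi_i\|/h)Z_i^{-2}},\qquad 0/0=0.\tag{2}$$
Boucetta et al. write the weights as $\delta_i/(L_n\bar G_n)(Z_i)$, with product-limit estimators $L_n$ and $\bar G_n$. When these weights are finite, the identity of He and Yang (1998) makes them proportional to $W_i$, so (2) is their estimator.

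Genuine responses will lie in an interval $[a,b]$. A *contamination* of size $m$ alters the observations in a set $\mathcal I$ of at most $m$ indices. It may depend on the whole sample, but not on $X$. Each altered observation keeps its entry time and receives a response larger than $b$. We thus allow only large outliers, against which the relative error is meant to protect.

- **Type 1.** The curves are kept and the outliers are uncensored.
- **Type 2.** The curves are kept and each outlier may be censored or uncensored.
- **Type 3.** As in type 2, but the curves of the outliers are arbitrary.

A tilde marks quantities computed from the contaminated sample. The estimator **resists** $m_n$ outliers if $\tilde r_n(X)-r(X)\to0$ in probability for every sequence of contaminations of size $m_n$. It is **captured** by $m_n$ outliers if, for every $z_0>b$, some such sequence gives $\tilde r_n(X)\to z_0$ in probability.

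## 4 Breakdown under uncensored outliers

We make the following assumptions.

**(A1)** $\mathcal F$ is infinite dimensional and $\mu$ is centred Gaussian, with an injective covariance whose eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$.

**(A2)** $0<a\le Y\le b$ and $L(a)\bar G(b)>0$. The law of $Y$ given $\boldsymbol\chi=x$ is weakly continuous in $x$.

**(A3)** $c\mathbf 1_{[0,1]}\le K\le C\mathbf 1_{[0,1]}$.

**(A4)** $h\to0$ and $n\phi_X(h)\to\infty$ in probability.

**Remark 1.** Assumption (A2) is favourable to the estimator. It gives $c\le w\le C$ on $[a,b]$, and it places the law of an observed curve between $c\mu$ and $C\mu$. Assumption (A3) is the usual one for functional kernels. Assumption (A4) says that a typical window contains many curves.

For small $h$, let $\theta=\theta(h)$ be the unique solution of
$$h^2=\sum_j\lambda_j\frac{2+u_j}{(1+u_j)^2},\qquad u_j=\theta\lambda_j.\tag{3}$$
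Then $\theta\to\infty$ as $h\to0$. Define
$$v_j=1-\frac{u_j}{(1+u_j)^2},\qquad D(h)=\frac12\sum_j(v_j-1-\log v_j).$$

**Theorem 1.** *Assume (A1)–(A4), let $1\le m_n\le n$, and put*
$$\Delta_n=\frac{\log(n/m_n)-D(h)}{1+\sqrt{D(h)}}.$$
*If $\Delta_n\to+\infty$, the estimator resists $m_n$ outliers of type 1. If $\Delta_n\to-\infty$, it is captured by $m_n$ outliers of type 1.*

**Remark 2.** No regularity of the eigenvalues is required. Since $D(h)\asymp\sum_j\min(u_j,1/u_j)^2$, we have $D(h)\to\infty$ whenever $\lambda_{j+1}/\lambda_j\to1$. A vanishing fraction of the responses then captures the estimator, for every bandwidth satisfying (A4). The proof shows that these observations fill almost all of a typical window, so a local median would do no better.

## 5 Breakdown under censored outliers and outlying curves

For the other two types we need the rate of decrease of the eigenvalues.

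**(U1)** $\lambda_j\sim\lambda j^{-\beta}$ for some $\lambda>0$ and $\beta>1$.

For $\tau\in[0,1]$ and $u>0$, let $q$ be the largest root of the quadratic equation
$$(1+uq-u)(uq+\tau q-\tau)=\tau u.\tag{4}$$
In particular $q=1$ for $\tau=1$, and $q=(1-1/u)_+$ for $\tau=0$. Put $\varrho=q/(1+uq)$ and $v=u^2\varrho^2+\varrho$, and define
$$e_\tau(u)=u\{(1-u\varrho)^2+\varrho\},\qquad \iota_\tau(u)=\tfrac12\log(1+u^2\varrho),\qquad d_\tau(u)=\tfrac12(v-1-\log v).$$
With the notation $\langle f\rangle=\int_0^\infty f(z^{-\beta})\,dz$, let
$$I(\tau)=\langle e_\tau\rangle^{\frac1{\beta-1}}\langle\iota_\tau\rangle,\qquad J(\tau)=\langle e_\tau\rangle^{\frac1{\beta-1}}\langle d_\tau\rangle,\qquad H=I+J.$$
Finally, put $\Lambda=(\lambda/h^2)^{1/(\beta-1)}$ and $\Phi=H(1)\Lambda$.

**(U2)** $h\to0$ and $\Phi/\log n\to s\in[0,1)$.

**Remark 3.** By Lemma 4 below, $-\log\phi_X(h)\sim\Phi$ in probability. So (U2) says that a typical window contains $n^{1-s+o(1)}$ curves, and it implies (A4).

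We shall see that $H$ is continuous on $(0,1]$ and that $H(0+)=\infty$. For $s>0$, let $\tau_s\in(0,1)$ be the largest solution of $H(\tau)=H(1)/s$, and put $\tau_0=0$. Define
$$\gamma_1=1-\frac{I(1)}{H(1)},\qquad\gamma_2=1-\frac{I(\tau_s)}{H(1)},\qquad\gamma_3=1-\frac{I(0)}{H(1)}.$$

**Theorem 2.** *Assume (A1)–(A3), (U1) and (U2). For $k=1,2,3$ and every $\varepsilon>0$, the estimator resists $ne^{-(\gamma_k+\varepsilon)\Phi}$ outliers of type $k$ and is captured by $ne^{-(\gamma_k-\varepsilon)\Phi}$ outliers of type $k$. Moreover,*
$$\gamma_1=\frac{4\beta^2\sin^2\frac{\pi}{6\beta}-1}{\beta^2-1},\qquad \gamma_3=1-\left(\frac{\beta^3\sin\frac\pi\beta}{\pi(\beta^2-1)}\right)^{\beta/(\beta-1)}.$$
*For $s>0$ we have $0<\gamma_1<\gamma_2<\gamma_3<1$. For $s=0$ we have $\gamma_2=\gamma_3$.*

**Remark 4.** The inequality $\gamma_1<\gamma_2$ is caused by the product-limit weights. A censored observation passes its mass to the observations on its right (Efron, 1967), wherever their curves lie. Censored outliers can therefore move weight from curves that are seldom used to a few hubs. When $s=0$, this gives the same exponent as forging curves.

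**Remark 5.** Two of the constants are known from coding theory. The constant $H(1)$ belongs to randomly centred small balls (Dereich, 2003; see also Dereich and Lifshits, 2005). The constant $I(0)$ belongs to optimal quantization (Dereich, 2003; Luschgy and Pagès, 2004). From that theory we also borrow exponential tilting, and the fact that the codewords matching a source have an atypical law (Dembo and Kontoyiannis, 2002; Kontoyiannis and Zamir, 2006). The estimates we need are proved in Section 7.

## 6 Numerical values and a resistant estimator

### 6.1 Numerical values

For $s>0$, the critical number of outliers of type $k$ is $n^{1-\gamma_ks+o(1)}$. For Brownian motion in $L^2[0,1]$ we have $\Phi=9/(32h^2)$. Theorem 2 gives the following values.

| Covariate | $\gamma_1$ | $\gamma_3$ |
|---|---|---|
| Limit $\beta\downarrow1$ | $1-\frac{\pi}{2\sqrt3}\approx0.093$ | $1$ |
| Brownian motion, $\beta=2$ | $\frac{7-4\sqrt3}{3}\approx0.024$ | $1-\frac{64}{9\pi^2}\approx0.279$ |
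| Integrated Brownian motion, $\beta=4$ | $0.006$ | $0.053$ |

Since $\gamma_1$ is small, the critical fraction for type 1 decreases slowly. For Brownian curves, allowing censored outliers multiplies the exponent by a factor of up to about $11.7$.

The curves simulated by Boucetta et al. span a space of dimension three, where none of this can occur. In dimension $d$, a ball of radius $h$ is covered by $5^d$ balls of radius $h/2$. As in Devroye and Wagner (1980), this gives $\int_{B(y,h)}\phi_x(h)^{-1}\mu(dx)\le5^d$ for all $y$. Lemmas 1 and 2 do not use (A1), and they then yield resistance to any $o(n)$ outliers of type 3.

### 6.2 A resistant estimator

The breakdown comes from the overlap of the windows, and it can be avoided at the same resolution.

**Theorem 3.** *Assume (A2) and (A4). There are nonrandom finite partitions of $\mathcal F$, depending only on $\mu$ and $(h_n)$, with the following properties. Apart from one cell whose mass tends to zero, all cells have diameter at most $2h$. If the kernel in (2) is replaced by the indicator that $\boldsymbol\chi_i$ lies in the cell of $x$, the estimator resists any $o(n)$ outliers of type 3.*

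## 7 Proofs

### Proof of Theorem 1

We use three lemmas. The first controls the weights, the second reduces the problem to counting outliers in a window, and the third locates the curves that fill the windows.

**Lemma 1.** *Under (A2) there are variables $\Xi_n=O_P(1)$, depending only on the clean sample, such that the following holds for all contaminations.*

*(i) We have $n\tilde W_i\le\Xi_n$ for $i\notin\mathcal I$, and $n\sum_{i\in\mathcal I}\tilde W_i\le\Xi_n|\mathcal I|$. For type 1, $n\tilde W_i\le\Xi_n$ for all $i$.*

*(ii) Suppose that some outlier has $T_i\le a$. Suppose also that there are uncensored outliers, all equal to $z_0$, and that any censored outliers are smaller than $z_0$. Then the uncensored outliers share equally a total weight of at least $|\mathcal I|/(n\Xi_n)$.*

*(iii) If $m_n=o(n)$ and $F(t_0)<1$, then $n\tilde W_i=1/w(Z_i)+o_P(1)$ uniformly over uncensored $i\notin\mathcal I$ with $Z_i\le t_0$.*

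*Proof.* Put
$$A_n=\sum_{Z_j>a}\frac{1-\delta_j}{R(Z_j)}+\sum_{T_j>a}\frac1{R(T_j)},\qquad \Xi_n=\frac{n}{R(a)}e^{2A_n}.$$
A binomial variable $N$ with parameters $n-1$ and $p$ satisfies $E(1+N)^{-1}\le1/(np)$. Conditioning on observation $j$ and using (1), we obtain
$$\mathbf EA_n\le\int_a^b\frac{dG}{\bar G}+\int_a^b\frac{dL}{L}<\infty.$$
Also $R(a)/n\to w(a)>0$. Hence $\Xi_n=O_P(1)$.

On $[a,b]$ there are almost surely no ties, and $R\le\tilde R\le R+|\mathcal I|$. Follow the ratio $\rho(t)=\tilde\Pi(t)/\tilde R(t)$, starting from $\rho(a)=1/\tilde R(a)$. As long as the risk set stays nonempty:

- an uncensored exit leaves $\rho$ unchanged;
- an entry multiplies it by $1-1/\tilde R(T_j)$;
- a censored exit multiplies it by $\tilde R(Z_j)/(\tilde R(Z_j)-1)\le e^{2/R(Z_j)}$.

If the risk set empties, then at the next entry $\rho$ is either zero or equal to its last value. Thus $n\rho\le\Xi_n$ wherever $\rho$ is defined on $[a,b]$.

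An unaltered uncensored observation has weight $\rho(Z_i)$. The risk set at $b$ is $\mathcal I$, and nobody enters later. So the outliers have total weight at most $\tilde\Pi(b)=|\mathcal I|\rho(b)$, and for type 1 each has weight $\rho(b)$. This proves (i).

In (ii) the uncensored outliers share all of $\tilde\Pi(b)$. The risk set is never empty on $[a,b]$, so each entry after $a$ has $\tilde R(T_j)\ge2$. It therefore multiplies $\rho$ by at least $e^{-2/R(T_j)}$. Hence $n\rho(b)\ge e^{-2A_n}\ge1/\Xi_n$.

For (iii), $\tilde R/n$ converges uniformly on $[a,t_0]$ to $w\bar F$, which is bounded below there. By (1) and the uniform law of large numbers, uniformly on that interval,
$$-\log\tilde\Pi(t)=\frac1n\sum_{i=1}^n\frac{\delta_i\mathbf 1\{Z_i<t\}}{(w\bar F)(Z_i)}+o_P(1)=-\log\bar F(t)+o_P(1).$$
It follows that $n\rho\to1/w$ uniformly. $\square$

The next lemma allows general windows $B_x\subset B(x,2h)$, with kernel weights satisfying $c\mathbf 1_{B_x}\le K_x\le C\mathbf 1_{B_x}$. Write $\phi_x=\mu(B_x)$, and define a measure $\pi$ on $\mathcal F$ by
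$$\pi(A)=\sum_{i\in\mathcal I}\big(\mathbf 1_A(\boldsymbol\chi_i)+n\tilde W_i\mathbf 1_A(\tilde{\boldsymbol\chi}_i)\big).$$
By Lemma 1(i), $\pi(\mathcal F)\le(1+\Xi_n)m_n$.

**Lemma 2.** *Assume (A2), $h\to0$, and $n\phi_X\to\infty$ in probability.*

*(i) If $m_n=o(n)$ and $\pi(B_X)=o_P(n\phi_X)$, then $\tilde r_n(X)-r(X)\to0$ in probability.*

*(ii) Suppose that all uncensored outliers equal $z_0$, and let $U=\sum_{i\in\mathcal I}n\tilde W_i\mathbf 1_{B_X}(\tilde{\boldsymbol\chi}_i)$. If $U/(1+\#\{i\notin\mathcal I:\boldsymbol\chi_i\in B_X\})\to\infty$ in probability, then $\tilde r_n(X)\to z_0$ in probability.*

*Proof.* For $\ell=1,2$, put
$$\Sigma_\ell=\frac1{n\phi_X}\sum_i\frac{\delta_iK_X(\boldsymbol\chi_i)Z_i^{-\ell}}{w(Z_i)},\qquad\tilde\Sigma_\ell=\frac1{\phi_X}\sum_i\tilde W_iK_X(\tilde{\boldsymbol\chi}_i)\tilde Z_i^{-\ell}.$$
Given $X=x$, the variance of $\Sigma_\ell$ is at most $C/(n\phi_x)$. By (1) and the continuity of $r_\ell$, its mean is $(r_\ell(x)+o(1))\phi_x^{-1}\int K_x\,d\mu$. Hence $\Sigma_1/\Sigma_2-r(X)\to0$ in probability, and $\Sigma_2\ge c$ with probability tending to one.

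The window contains $O_P(n\phi_X)$ clean curves. If $F(t_0)<1$, Lemma 1 therefore gives
$$|\tilde\Sigma_\ell-\Sigma_\ell|\le\frac{C\pi(B_X)}{n\phi_X}+o_P(1)+C\Xi_n\frac{\#\{i:\boldsymbol\chi_i\in B_X,\ \delta_i=1,\ Z_i>t_0\}}{n\phi_X}.$$
The function $x\mapsto\mathbb P(Y\ge t_0\mid\boldsymbol\chi=x)$ is upper semicontinuous. By Fatou's lemma, the expectation of the last fraction has upper limit at most $C\bar F(t_0)$. This can be made arbitrarily small because $F$ is continuous, which proves (i).

For (ii), the outliers contribute $U'z_0^{-\ell}$ to $n\phi_X\tilde\Sigma_\ell$, where $U'\ge cU$ does not depend on $\ell$. Each other observation in the window contributes at most $C\Xi_n$. $\square$

We now turn to the Gaussian measure. Let $\sqrt{\lambda_j}\,\xi_j$ and $\sqrt{\lambda_j}\,\eta_j$ be the coordinates of $x$ and $y$ in the eigenbasis. Put $p_j=u_j/(1+u_j)$, $V=\theta\|x-y\|^2$, and
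$$\Psi(x)=\int e^{-V/2}\mu(dy),\qquad\Gamma(dx,dy)=\frac{e^{-V/2}}{\Psi(x)}\,\mu(dx)\mu(dy).$$
Under $\Gamma$ we have $\eta_j=p_j\xi_j+\sqrt{1-p_j}\,\zeta_j$, where all the $\xi_j,\zeta_j$ are independent standard normal variables. The $\eta_j$ are thus independent with variances $v_j$. Consequently the second marginal of $\Gamma$ has the $\mu$-density
$$g(y)=\prod_jv_j^{-1/2}\exp\{(1-1/v_j)\eta_j^2/2\}>0.$$

**Lemma 3.** *Assume (A1). For each $\varepsilon>0$ there are a constant $C_\varepsilon$ and, for all small $h$, sets $\mathcal G_h$ with $\mu(\mathcal G_h)\ge1-\varepsilon$, such that*
$$\int_{\mathcal G_h}\frac{\mathbf 1\{\|x-y\|\le h\}}{\phi_x(h)}\,\mu(dx)\le C_\varepsilon\,g(y)\quad\text{for }\mu\text{-almost all }y,\tag{5}$$
$$\int_{\mathcal G_h}\frac{\mu\big(B(x,h)\cap\{|\log g-D(h)|>\kappa\}\big)}{\phi_x(h)}\,\mu(dx)\le\frac{C_\varepsilon D(h)}{\kappa^2}\quad\text{for all }\kappa>0.\tag{6}$$

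*Proof.* Let $\sigma^2=\sum_jp_j^2$, which tends to infinity as $h\to0$. Let $\Omega=e^{(V-\theta h^2)/2}\mathbf 1\{V\le\theta h^2\}$. Then
$$\frac{\mathbf 1\{\|x-y\|\le h\}}{\phi_x(h)}\,\mu(dx)\mu(dy)=\frac{\Omega}{E_\Gamma[\Omega\mid x]}\,\Gamma(dx,dy).\tag{7}$$

*Lower bound for the denominator.* Under $\Gamma$ we have $V=\sum_jp_j(\zeta_j-\sqrt{1-p_j}\,\xi_j)^2$. By (3),
$$E_\Gamma[V\mid x]=\theta h^2+\sum_jp_j(1-p_j)(\xi_j^2-1).$$
Let $\mathcal G_h$ be the set on which the last sum has modulus at most $M\sigma$ and $\sum_jp_j^2(1+|\xi_j|^3)\le M\sigma^2$. By the inequalities of Chebyshev and Markov, $\mu(\mathcal G_h)\ge1-\varepsilon$ for a suitable $M=M(\varepsilon)$.

Given $x\in\mathcal G_h$, the variance of $V$ lies between $2\sigma^2$ and $CM\sigma^2$. The third absolute central moments of its terms sum to at most $CM\sigma^2$. For $0<A\le\sigma$, the Berry–Esseen theorem gives
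$$\Gamma(\theta h^2-A\le V\le\theta h^2\mid x)\ge(c_MA-CM)/\sigma.$$
Choosing a large constant $A$, we obtain $E_\Gamma[\Omega\mid x]\ge c_\varepsilon/\sigma$ on $\mathcal G_h$.

*Upper bounds for the numerator.* Consider a convergent series $\sum_j(\sqrt{a_j}\,\zeta_j+b_j)^2$, with constants $0\le a_j\le1$ and $b_j$. Its characteristic function at $z$ has modulus at most
$$\prod_j(1+4z^2a_j^2)^{-1/4}\le(1+4z^2)^{-\sum_ja_j^2/4}.$$
If $\sum_ja_j^2\ge4$, its density is therefore bounded by $C(\sum_ja_j^2)^{-1/2}$.

Given $y$, the variable $V$ is such a series, with $a_j=p_j/v_j\in[p_j,1]$. Hence $E_\Gamma[\Omega\mid y]\le C/\sigma$, and (7) gives (5).

Given $x$ and the odd coordinates of $y$, the variable $V$ is a constant plus such a series, with $a_j=p_j$ for even $j$. Since $p_j$ is nonincreasing, $\sum_{j\text{ even}}p_j^2\ge(\sigma^2-1)/2$. The conditional mean of $\Omega$ is again at most $C/\sigma$. The same holds with odd and even exchanged. Thus, on $\{x\in\mathcal G_h\}$, the measure (7) is at most $C_\varepsilon\Gamma$ on events determined by the coordinates of $y$ of one parity.

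Finally,
$$\log g-D(h)=\tfrac12\sum_j(v_j-1)(\eta_j^2/v_j-1).$$
Under $\Gamma$ the terms are independent and centred, with total variance $\frac12\sum_j(1-v_j)^2\le2D(h)$. Chebyshev's inequality, applied at level $\kappa/2$ to the odd and even parts, gives (6). $\square$

To prove the theorem, write $D=D(h)$ and put
$$\kappa=\tfrac12|\log(n/m_n)-D|,\qquad \mathcal E=\{|\log g-D|\le\kappa\}.$$
In both cases $\kappa\to\infty$ and $D/\kappa^2\to0$. By (6), $\mu(B(X,h)\setminus\mathcal E)=o_P(\phi_X(h))$. Hence only $o_P(n\phi_X(h))$ sample curves lie in $B(X,h)\setminus\mathcal E$.

Suppose that $\Delta_n\to+\infty$, so that $m_n/n=e^{-D-2\kappa}\to0$. By (5), whatever the set $\mathcal I$,
$$\int_{\mathcal G_h}\frac{\#\{i\in\mathcal I:\boldsymbol\chi_i\in B(x,h)\cap\mathcal E\}}{n\phi_x(h)}\,\mu(dx)\le C_\varepsilon\frac{m_n}ne^{D+\kappa}\to0.$$
Since $\varepsilon$ is arbitrary, the window contains $o_P(n\phi_X(h))$ outliers in all. Each contributes at most $1+\Xi_n$ to $\pi$, and Lemma 2(i) applies.

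Suppose that $\Delta_n\to-\infty$, so that $m_n/n=e^{-D+2\kappa}$. As $g$ is a probability density, $n\mu(\mathcal E)\le ne^{-D+\kappa}=o(m_n)$. With probability tending to one, we may therefore give the uncensored response $z_0$ to every observation whose curve is in $\mathcal E$.

Given $X$, the number of observations with $\boldsymbol\chi_i\in B(X,h)\cap\mathcal E$ and $T_i\le a$ is binomial. Its mean is at least $cn\phi_X(h)(1-o_P(1))$. Lemma 1(ii) then gives $U\ge cn\phi_X(h)/\Xi_n$ with probability tending to one, and Lemma 2(ii) applies. This completes the proof of Theorem 1. $\square$

### Proof of Theorem 2

We first record some properties of the functions of Section 5. The left side of (4) vanishes at $q=1-1/u$ and at $q=\tau/(\tau+u)$, and it equals $u$ at $q=1$. Hence
$$\max\{1-1/u,\ \tau/(\tau+u)\}\le q\le1.$$
It follows that $\varrho\le v\le1$, $e_\tau\le2\min(u,1)$ and $2\iota_\tau\le\log(1+u)$. For $\tau>0$ we also have $2d_\tau\le-\log\varrho\le\log(1+2u/\tau)$.

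By dominated convergence, $I$ is continuous on $[0,1]$ and $J$ is continuous on $(0,1]$. For $u<1$ we have $v\to0$ as $\tau\to0$, so Fatou's lemma gives $J(0+)=\infty$. Expanding (4) gives the identities
$$v=q(1-\tau+\tau v),\qquad e_\tau(u)-\frac u{1+uq}=\tau(1-v).\tag{8}$$

**Lemma 4.** *Assume (A1) and (U1), and let $h\to0$. Let $y_1,\dots,y_N$ be independent with a common law between $c\mu$ and $C\mu$, where $N$ may depend on $h$.*

*(i) Let $\tau\in[0,1)$. There are sets $\mathcal G_h$ with $\mu(\mathcal G_h)\to1$ such that, with probability tending to one, for all $\omega_1,\dots,\omega_N\in[0,1]$,*
$$\sum_i\omega_i\,\mu(B(y_i,h)\cap\mathcal G_h)\le\Big(\sum_i\omega_i\Big)^{1-\tau}N^\tau e^{-(I(\tau)+\tau J(\tau)+o(1))\Lambda}.$$
*For $\tau=0$, with $\tau J(\tau)$ read as $0$, this holds for arbitrary points $y_i\in\mathcal F$.*

*(ii) Let $\tau\in(0,1]$, $\varepsilon>0$ and $N\ge e^{(H(\tau)+\varepsilon)\Lambda}$. One can select at most $e^{(I(\tau)+\varepsilon)\Lambda}$ of the $y_i$ whose balls of radius $h$ cover a set of measure $1-o_P(1)$.*

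*(iii) We have $-\log\phi_X(h)=(1+o_P(1))\Phi$.*

*Proof.* Fix $\tau$. We now define $\theta$ by $(\theta\lambda)^{1/\beta}=\Lambda\langle e_\tau\rangle^{1/(\beta-1)}$. Put $u_j=\theta\lambda_j$, and let $q_j,\varrho_j,v_j$ be the values of $q,\varrho,v$ at $u_j$. If $f$ is continuous and $|f(u)|\le C\log(1+u)$, dominated convergence gives
$$\sum_jf(u_j)=(\theta\lambda)^{1/\beta}(\langle f\rangle+o(1)).\tag{9}$$
In particular, $\sum e_\tau(u_j)\sim\theta h^2\asymp\Lambda$ and $\sum\iota_\tau(u_j)\sim I(\tau)\Lambda$. For $\tau>0$, $\sum d_\tau(u_j)\sim J(\tau)\Lambda$.

(i) Put
$$\Psi(x)=\prod_j(1+u_jq_j)^{-1/2}\exp\Big\{-\frac{u_j\xi_j^2}{2(1+u_jq_j)}\Big\},\qquad g(y)=\int\frac{e^{-V/2}}{\Psi(x)}\,\mu(dx).$$
The variance of $\log\Psi(X)$ is $O(\Lambda)$. So the set $\mathcal G_h$ on which $\log\Psi$ exceeds its mean by at most $\Lambda^{3/4}$ has measure tending to one. By (8), on this set,
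$$e^{\theta h^2/2}\Psi(x)\le\Theta:=\exp\Big\{\tfrac12\sum_j\big[\tau(1-v_j)-\log(1+u_jq_j)\big]+o(\Lambda)\Big\}.\tag{10}$$
Since $\mathbf 1\{\|x-y\|\le h\}\le e^{(\theta h^2-V)/2}$, we obtain $\mu(B(y,h)\cap\mathcal G_h)\le\Theta g(y)$ for every $y$.

By Fatou's lemma and Gaussian integration, $g(y)\le\liminf_k\prod_{j\le k}g_j$, where
$$g_j=\begin{cases}(q_j/v_j)^{1/2}\exp\{(1/q_j-1/v_j)\eta_j^2/2\}&\text{if }q_j>0,\\ \exp\{-u_j(1-u_j)\eta_j^2/2\}&\text{if }q_j=0.\end{cases}$$
If $\tau=0$, then $v_j=q_j$, and $q_j=0$ only when $u_j\le1$. Hence $g\le1$. Also $\log(1+uq)=\log_+u=2\iota_0(u)$, so $\Theta=e^{-(I(0)+o(1))\Lambda}$, as required.

If $\tau>0$, then (8) gives $1/q_j-1/v_j=\tau(1-1/v_j)$. A second use of Fatou's lemma yields $\|g\|_{L^{1/\tau}(\mu)}\le\prod_j(q_j/v_j)^{1/2}v_j^{\tau/2}$. Since $2\iota_\tau=\log(v/\varrho)$, it follows that
$$\Theta\,\|g\|_{L^{1/\tau}(\mu)}\le\exp\Big\{-\sum_j(\iota_\tau+\tau d_\tau)(u_j)+o(\Lambda)\Big\}.$$
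By Hölder's inequality, $\sum\omega_ig(y_i)\le(\sum\omega_i)^{1-\tau}(\sum g(y_i)^{1/\tau})^\tau$. By Markov's inequality, $\sum g(y_i)^{1/\tau}\le\Lambda N\int g^{1/\tau}d\mu$ with probability tending to one. This proves (i).

(ii) Define $\theta$ as above, but with $h'=(1-\varepsilon')h$ in place of $h$. Let $\Gamma$ be the law of $(x,y)$ when $x\sim\mu$ and $\eta_j=u_j\varrho_j\xi_j+\sqrt{\varrho_j}\,\zeta_j$. Let $Q$ be its second marginal. Both $u_j\varrho_j$ and $1-\varrho_j$ are $O(\min(u_j,1))$, so by Kakutani's theorem the following densities exist:
$$\log\frac{dQ}{d\mu}=\tfrac12\sum_j\big[(1-1/v_j)\eta_j^2-\log v_j\big],\qquad\log\frac{d\Gamma}{d(\mu\otimes\mu)}=\tfrac12\sum_j\big[\eta_j^2-\zeta_j^2-\log\varrho_j\big].$$
Under $\Gamma$, these two series and $V$ have independent terms and variances $O(\Lambda)$. Their means are respectively $\sum d_\tau(u_j)$, $\sum(\iota_\tau+d_\tau)(u_j)$ and $\sum e_\tau(u_j)\sim\theta h'^2$. For small fixed $\varepsilon'$, the following three conditions therefore hold with $\Gamma$-probability tending to one:
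$$\|x-y\|\le h,\qquad y\in A:=\Big\{\frac{dQ}{d\mu}\ge e^{(J(\tau)-\varepsilon/3)\Lambda}\Big\},\qquad\frac{d\Gamma}{d(\mu\otimes\mu)}\le e^{(H(\tau)+\varepsilon/3)\Lambda}.$$
Conditioning on $x$, we deduce that with probability tending to one
$$\mu(B(X,h)\cap A)\ge\tfrac12e^{-(H(\tau)+\varepsilon/3)\Lambda}.\tag{11}$$

Among the first $\lceil e^{(H(\tau)+\varepsilon/2)\Lambda}\rceil$ points $y_i$, select those in $A$. Since $\mu(A)\le e^{-(J(\tau)-\varepsilon/3)\Lambda}$, their expected number is at most $Ce^{(I(\tau)+5\varepsilon/6)\Lambda}$. So their number is within the stated bound with probability tending to one. A curve satisfying (11) is left uncovered with probability at most $\exp(-ce^{\varepsilon\Lambda/6})$. This proves (ii).

(iii) Take $\tau=1$. The lower bound on $\phi_X(h)$ follows from (11). For the upper bound, use $\phi_x(h)\le e^{\theta h^2/2}\Psi(x)$ and (10), which also holds for $\tau=1$. In that case $\log\Theta=-\sum(\iota_1+d_1)(u_j)+o(\Lambda)$. $\square$

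**The constants.** Put $p=1/\beta$ and $B=\pi/\sin(\pi p)$. The classical formula $\langle\log(1+zu)\rangle=z^pB$ holds for $\operatorname{Re}z>0$. Differentiating it at $z=1$, and evaluating it at $z=e^{\pm i\pi/3}$, gives
$$\Big\langle\frac u{1+u}\Big\rangle=pB,\qquad\Big\langle\frac u{(1+u)^2}\Big\rangle=p^2B,\qquad\langle\log(1+u+u^2)\rangle=2B\cos\frac{\pi p}3.$$
For $\tau=1$ we have $v=(1+u+u^2)/(1+u)^2$. Therefore
$$\langle e_1\rangle=p(1+p)B,\qquad2\langle\iota_1+d_1\rangle=(1-p^2)B,\qquad2\langle d_1\rangle=\Big(4\sin^2\frac{\pi p}6-p^2\Big)B.$$
Also $\langle e_0\rangle=\langle\min(u,1)\rangle=1/(1-p)$ and $2\langle\iota_0\rangle=1/p$. These values give the formulas for $\gamma_1$ and $\gamma_3$. We have $\gamma_1>0$ and $\gamma_3<1$ because $J(1)>0$ and $I(0)>0$.

**The order of the exponents.** Let $\tau>0$ and $f=e_\tau(u)/u$. Then $f-\varrho/v=(v-u\varrho)^2/v$ and $v>\varrho$. Hence $2\iota_\tau=\log(v/\varrho)\ge\log_+(1/f)$. The inequality is strict for small $u$, because $v\to1$ and $u\varrho\to0$. For any $z>0$, minimizing over $f$ gives
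$$\log_+(1/f)+zuf\ge\log_+(zu)+\min(zu,1).$$
After integration,
$$2\langle\iota_\tau\rangle+z\langle e_\tau\rangle>z^p\big(2\langle\iota_0\rangle+\langle e_0\rangle\big).$$
Choosing $z$ with $z\langle e_\tau\rangle=z^p\langle e_0\rangle$ yields $I(\tau)>I(0)$. So $\gamma_1<\gamma_3$, and $\gamma_2<\gamma_3$ when $s>0$.

Now let $s>0$ and $\tau=\tau_s$. Lemma 4(ii), with parameter $1$ and $N=\lceil e^{(H(1)+\varepsilon)\Lambda}\rceil$, provides a covering. Apply Lemma 4(i), with parameter $\tau$, to the indicators of the selected points. Letting $\varepsilon\to0$ gives
$$(1-\tau)I(1)+\tau H(1)\ge(1-\tau)I(\tau)+\tau H(\tau).$$
Since $H(\tau)>H(1)$, we get $I(\tau)<I(1)$, that is, $\gamma_1<\gamma_2$.

**Type 1.** Equation (3) reads $\theta h^2=\sum e_1(u_j)$. By (9), its solution satisfies $(\theta\lambda)^{1/\beta}\sim\Lambda\langle e_1\rangle^{1/(\beta-1)}$. Hence $D(h)\sim J(1)\Lambda=\gamma_1\Phi$, and Theorem 1 applies.

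For the rest of the proof, put $\tau=\tau_s$ for type 2 and $\tau=0$ for type 3. In both cases $\gamma_k\Phi=\Phi-I(\tau)\Lambda$.

**Resistance for types 2 and 3.** Let $m_n\le ne^{-(\gamma_k+\varepsilon)\Phi}$, which is $o(n)$. Put $l_n=ne^{-(1+\varepsilon/2)\Phi}$. By Lemma 4(iii), $l_n=o_P(n\phi_X(h))$. Give each atom $y$ of $\pi$ the weight $\omega_y=\min(1,\pi\{y\}/l_n)$. Then
$$\sum_y\omega_y\le(1+\Xi_n)e^{I(\tau)\Lambda-\varepsilon\Phi/2}.$$
If $\pi(B(x,h))\ge l_n$, then $\sum_{y\in B(x,h)}\omega_y\ge1$. When $\tau>0$, all the atoms are sample curves and $\log n=(H(\tau)+o(1))\Lambda$. In every case Lemma 4(i) gives, with probability tending to one,
$$\mu\{x\in\mathcal G_h:\pi(B(x,h))\ge l_n\}\le\sum_y\omega_y\,\mu(B(y,h)\cap\mathcal G_h)\le(1+\Xi_n)e^{-(1-\tau)\varepsilon\Phi/2+o(\Lambda)}.$$
The right side is $o_P(1)$, so Lemma 2(i) applies.

**Capture for types 2 and 3.** We may assume that $\varepsilon<\gamma_k$. Put $m_n=\lfloor ne^{-(\gamma_k-\varepsilon)\Phi}\rfloor$. Apply Lemma 4(ii) with a parameter $\tau'$ slightly larger than $\tau$. By the continuity of $I$, it yields
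$$M\le e^{I(\tau)\Lambda+\varepsilon\Phi/2}$$
curves whose balls cover a set of measure $1-o_P(1)$.

For type 2 we select these curves from the observed sample, which is large enough. Indeed, if $s>0$ then $H(\tau')<H(1)/s$ by the maximality of $\tau_s$, and if $s=0$ then $\log n/\Lambda\to\infty$. For type 3 we select them from a simulated sample and substitute them for $M$ observed curves.

Give these $M$ observations the uncensored response $z_0$. Note that $m_n/M\ge\frac12ne^{-\Phi+\varepsilon\Phi/2}\to\infty$. Choose $m_n-M$ other observations, one of them with $T_i\le a$, and make them censored at distinct times in $(b,z_0)$. This is possible with probability tending to one.

By Lemma 1(ii), each of the $M$ uncensored outliers has $n\tilde W_i\ge m_n/(M\Xi_n)$. With probability tending to one, $B(X,h)$ contains one of their curves, and then
$$U\ge\frac{ne^{-\Phi+\varepsilon\Phi/2}}{2\Xi_n}.$$
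The window contains at most $ne^{-\Phi+o_P(\Phi)}$ unaltered curves. Lemma 2(ii) completes the proof of Theorem 2. $\square$

### Proof of Theorem 3

By (A4), there are integers $k_n=o(n)$ such that $k_n\phi_X(h)\to\infty$ in probability. Balls of radius $h$ around $k_n$ independent draws from $\mu$ leave uncovered an expected mass $\mathbb E(1-\phi_X(h))^{k_n}$, which tends to zero. Fix centres that do at least as well. Make their balls disjoint by successive differences, and add the uncovered set as a last cell.

Let $B_x$ be the cell of $x$ and $\phi_x=\mu(B_x)$. For every $A>0$, the probability that $n\phi_X\le A$ is at most $A(k_n+1)/n$, which tends to zero. Since the cells are disjoint,
$$\int\frac{\pi(B_x)}{n\phi_x}\,\mu(dx)\le\frac{\pi(\mathcal F)}n\le(1+\Xi_n)\frac{m_n}n=o_P(1).$$
For $x$ in the last cell, replace the window by $B(x,h)$. This changes the estimator at $X$ with probability tending to zero. All windows now lie in $B(x,2h)$, and Lemma 2(i) gives the result. $\square$
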